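# A Short Proof of Cooperative Set Aggregation for Lagrangian Systems over Switching Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the set aggregation theorem of Meng, Yang, Shi, Dimarogonas, Hong and Johansson for switching communication graphs. Each Lagrangian agent knows one closed convex set, the sets have a common point, and the agents use a model-based controller with sufficiently large damping. The graph is undirected and uniformly jointly connected, has a dwell time, and carries symmetric weights bounded above and away from zero. The theorem states that the agents asymptotically meet in the intersection of the sets and that their velocities tend to zero. Our proof applies one differential inequality twice, first at a common point of the sets and then at a cluster point of the trajectory. It covers a larger range of gains, allows an unbounded intersection, and gives convergence to a single point.

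## I. Introduction

A basic task in multi-agent coordination is to gather at a point that satisfies every agent's constraint when each agent knows only its own. For first-order agents with convex constraints, this is done by combining averaging with projection, in discrete time [3] or continuous time [4]. Mechanical agents are harder to analyze, since inertia can carry an agent away from both its target and its neighbors.

First-order dynamics over time-varying graphs are well understood. The authors of [5] showed that linear consensus systems with cut-balanced weights always converge, and that two agents share a limit if the weight between them has infinite integral. Projected consensus under cut-balance was treated in [6]. Switching among finitely many convex subgradient flows with a common minimizer was studied in [7], by following the distance to a cluster point of the trajectory.

For Lagrangian agents, set aggregation was established by Meng et al. [1]; see also their journal article [2]. The central result of [1] is its Theorem 2, on switching graphs, which is proved there in two stages. A Lyapunov function and Barbalat's lemma first show that each agent approaches its own set. The system is then rewritten as a perturbed consensus system on $2n$ nodes, and a contraction estimate is passed from node to node over successive time windows. One can abbreviate the second stage by quoting a robust consensus theorem such as that of [8], but the estimates then move into the citation.

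In this work, we remove the need for that second stage. We show that the trajectory converges whether or not the graph is connected, and use connectivity only to identify the limit. The contributions are the following.

- We prove [1, Theorem 2] at full strength from the projection inequality, the Cauchy–Schwarz inequality and the Bolzano–Weierstrass theorem. No consensus theorem, invariance principle or Barbalat-type lemma is used for this result.
- The same proof gives more. It suffices that the closed convex sets intersect, that the weights be symmetric, nonnegative, measurable and bounded, and that the links whose weights have infinite integral form a connected graph. The gain need only satisfy $k>\sqrt{1+\lambda}$, where $\lambda$ bounds the Laplacian eigenvalues, whereas [1] uses $k>2+\lambda/4$.

Section II fixes the notation and the problem. Section III records the fixed-graph theorem of [1] for completeness, with the usual energy argument. Section IV, which does not depend on Section III, contains the new proof and discusses the origin of its ingredients. Section V concludes. The approximate aggregation result of [1] with collision avoidance is not considered here.

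## II. Preliminaries

### A. Convex analysis

Let $\|\cdot\|$ be the Euclidean norm. For a nonempty closed convex set $\mathcal S$, write $P_{\mathcal S}$ for the projection onto $\mathcal S$ and $\|x\|_{\mathcal S}=\|x-P_{\mathcal S}(x)\|$ for the distance to it. The projection is $1$-Lipschitz and satisfies $(P_{\mathcal S}(x)-y)^T(x-P_{\mathcal S}(x))\ge0$ for $y\in\mathcal S$. Hence

$$
(x-y)^T(x-P_{\mathcal S}(x))\ \ge\ \|x\|_{\mathcal S}^2,\qquad y\in\mathcal S. \tag{1}
$$

The function $\frac12\|x\|_{\mathcal S}^2$ is convex, with gradient $x-P_{\mathcal S}(x)$.

### B. Graph theory

An undirected weighted graph on $\mathcal V=\{1,\dots,n\}$ is described by weights $w_{ij}=w_{ji}\ge0$, with $w_{ij}>0$ exactly when $\{i,j\}$ is an edge. Its Laplacian $L$ acts on stacked vectors $q=(q_1,\dots,q_n)\in\mathbb R^{mn}$ by $(Lq)_i=\sum_j w_{ij}(q_i-q_j)$. Symmetry of the weights gives

$$
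p^TLq=\sum_{i<j}w_{ij}\,(p_i-p_j)^T(q_i-q_j). \tag{2}
$$

Thus $L$ is symmetric and positive semidefinite. If its eigenvalues are at most $\lambda$, then $\|Lq\|^2\le\lambda\,q^TLq$.

### C. Problem Definition

Agent $i\in\mathcal V$ has generalized coordinates $q_i\in\mathbb R^m$, control force $\tau_i$, and dynamics

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i. \tag{3}
$$

As usual, $M_i$ is continuously differentiable, symmetric and positive definite, $C_i$ is locally Lipschitz, and $\dot M_i-2C_i$ is skew symmetric. Agent $i$ observes a target set $\mathcal X_i\subseteq\mathbb R^m$.

**Assumption 1.** Every $\mathcal X_i$ is closed and convex, and $\mathcal X_0=\bigcap_i\mathcal X_i\neq\emptyset$.

In [1], $\mathcal X_0$ is also assumed to be bounded. We need this only in Section III.

**Definition 1** ([1]). System (3) achieves *set aggregation* if, for every initial state and all $i,j\in\mathcal V$,

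$$
\|q_i(t)\|_{\mathcal X_0}\to0,\qquad q_i(t)-q_j(t)\to0,\qquad \dot q_i(t)\to0\qquad\text{as }t\to\infty .
$$

Throughout, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, so that $P_{\mathcal X}$ acts agent by agent. We set

$$
g=Lq+q-P_{\mathcal X}(q),\qquad D=q^TLq+\|q\|_{\mathcal X}^2 . \tag{4}
$$

The $i$th block of $g$ is $g_i=\sum_jw_{ij}(q_i-q_j)+q_i-P_{\mathcal X_i}(q_i)$, which agent $i$ can compute locally.

## III. Cooperative Aggregation over Fixed Communication Graphs

For constant weights, the controller of [1] is

$$
\tau_i=-k\dot q_i-g_i,\qquad i\in\mathcal V. \tag{5}
$$

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold with $\mathcal X_0$ bounded, and let the fixed graph be connected. For every $k>0$, system (3) with (5) achieves set aggregation.*

*Proof.* The function $D$ is convex and nonnegative, with $\nabla D=2g$. By (2) and connectivity, its zero set is the nonempty compact set $\mathcal Z=\{(z,\dots,z):z\in\mathcal X_0\}$. A finite convex function with one nonempty bounded sublevel set has all its sublevel sets bounded [12, Corollary 8.7.1]. Therefore

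$$
H=\tfrac12\sum_i\dot q_i^TM_i(q_i)\dot q_i+\tfrac12D
$$

has compact sublevel sets. Skew symmetry gives $\dot H=-k\|\dot q\|^2$.

By LaSalle's principle [13, Theorem 4.4], a solution in such a sublevel set approaches the largest invariant subset on which $\dot H=0$. On that subset $\dot q=\ddot q=0$, so $g=0$. Critical points of a convex function are minimizers, and hence $(q,\dot q)$ approaches $\mathcal Z\times\{0\}$. ∎

## IV. Cooperative Aggregation over Switching Communication Graphs

Let $\mathcal G_{\sigma(t)}=(\mathcal V,\mathcal E_{\sigma(t)})$, $t\ge t_0$, be a piecewise constant undirected graph. Set $w_{ij}(t)=a_{ij}(t)$ if $\{i,j\}\in\mathcal E_{\sigma(t)}$, and $w_{ij}(t)=0$ otherwise. The following hypotheses are those of [1].

**Assumption 2.** Consecutive switching instants are at least $\tau_d>0$ apart. The functions $a_{ij}=a_{ji}$ are continuous and satisfy $0<a_*\le a_{ij}(t)\le a^*$.

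**Definition 2.** The graph is *uniformly jointly connected* if, for some $T>0$ and all $t\ge t_0$, the edges present at some time in $[t,t+T)$ form a connected graph on $\mathcal V$.

With $L=L(t)$ in (4), the controller of [1] is

$$
\tau_i=C_i(q_i,\dot q_i)\dot q_i-M_i(q_i)(k\dot q_i+g_i),\qquad i\in\mathcal V. \tag{6}
$$

Since each $M_i$ is invertible, the closed loop is

$$
\ddot q=-k\dot q-g. \tag{7}
$$

For bounded measurable weights, the right side of (7) is globally Lipschitz in $(q,\dot q)$, uniformly in $t$. Each initial state therefore determines a unique locally absolutely continuous solution $(q,\dot q)$ on $[t_0,\infty)$. Differential relations below hold almost everywhere. We write

$$
\lambda=\sup_{t\ge t_0}\lambda_{\max}(L(t)),\qquad \mu=\sqrt{1+\lambda}.
$$

### A. Local set aggregation

We first show that every agent converges to a point of its own set. This needs neither connectivity nor Assumption 2.

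**Proposition 1.** *Let Assumption 1 hold, let the weights $w_{ij}=w_{ji}\ge0$ be bounded and measurable, and let $k>\mu$. For every solution of (7) there is $p\in\mathcal X$ such that $q(t)\to p$ and $\dot q(t)\to0$. Moreover, $p_i=p_j$ whenever $\int_{t_0}^\infty w_{ij}\,dt=\infty$.*

*Proof.* For any $p\in\mathcal X$, define

$$
V_p=\tfrac12\|\dot q+k(q-p)\|^2+\tfrac12\|\dot q\|^2 .
$$

This is a positive definite quadratic form in $(q-p,\dot q)$. By (7), the derivative of $\dot q+k(q-p)$ is $-g$, so

$$
\dot V_p=-k\|\dot q\|^2-k(q-p)^Tg-2\dot q^Tg .
$$

Inequality (1) gives $(q-p)^Tg\ge D-p^TLq$. The Cauchy–Schwarz inequality gives

$$
\|g\|\le\sqrt{\lambda}\,\sqrt{q^TLq}+\|q\|_{\mathcal X}\le\mu\sqrt D,
$$

and hence $-2\dot q^Tg\le\mu(\|\dot q\|^2+D)$. Therefore

$$
\dot V_p\ \le\ -(k-\mu)\big(\|\dot q\|^2+D\big)+k\,p^TLq . \tag{8}
$$

*Step 1: apply (8) at a common point.* Take $p=(z,\dots,z)$ with $z\in\mathcal X_0$. The last term of (8) vanishes by (2). Thus $V_p$ is nonincreasing, $q$ is bounded, and

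$$
\int_{t_0}^\infty\big(\|\dot q\|^2+D\big)\,dt<\infty . \tag{9}
$$

*Step 2: apply (8) at a cluster point.* By (9) and the boundedness of $q$, there are times $s_\nu\to\infty$ along which $\|\dot q\|^2+D\to0$ and $q$ converges. From now on, let $p$ be this limit. Since $\|q\|_{\mathcal X}^2\le D$ and $\mathcal X$ is closed, $p\in\mathcal X$. Also $V_p(s_\nu)\to0$.

For all $q$ close enough to $p$,

$$
\|p_i-p_j\|\le2\|q_i-q_j\|\qquad\text{for all }i,j. \tag{10}
$$

Indeed, this is trivial when $p_i=p_j$, and for every other pair it holds strictly at $q=p$. By (2), inequality (10) implies $p^TLq\le2q^TLq\le2D$. Small values of $V_p$ force $q$ to be close to $p$, so (8) yields an $\varepsilon>0$ such that

$$
\dot V_p\le2kD\qquad\text{whenever }V_p\le\varepsilon . \tag{11}
$$

Put $\eta_\nu=V_p(s_\nu)+2k\int_{s_\nu}^\infty D\,dt$, which tends to zero by (9). If $\eta_\nu<\varepsilon$, then $V_p$ never reaches $\varepsilon$ after $s_\nu$, because integrating (11) up to the first such time would give $\varepsilon\le\eta_\nu$. So (11) applies on all of $[s_\nu,\infty)$ and gives $V_p\le\eta_\nu$ there. Hence $V_p(t)\to0$, that is, $q(t)\to p$ and $\dot q(t)\to0$.

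*Step 3: compare the limits.* The function $w_{ij}\|q_i-q_j\|^2$ is at most $D$, so it is integrable. If $p_i\ne p_j$, its second factor has a positive limit, and therefore $w_{ij}$ is integrable. ∎

### B. Global set aggregation

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\mathcal G_{\sigma(t)}$ be uniformly jointly connected, and let $k>\sqrt{1+\lambda}$. For every solution of (3) with (6), there is $z\in\mathcal X_0$ such that $q_i(t)\to z$ and $\dot q_i(t)\to0$ for all $i\in\mathcal V$. In particular, set aggregation is achieved.*

*Proof.* Let $p$ be given by Proposition 1. By Assumption 2, an edge that is present at arbitrarily late times is present for infinite total time, with weight at least $a_*$. Its endpoints therefore have the same limit. For large $t$, only such edges occur in $[t,t+T)$, and those that occur form a connected graph. So all the $p_i$ equal one point $z$, and $z=p_i\in\mathcal X_i$ for every $i$. ∎

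**Remark 1.** Theorem 2 contains [1, Theorem 2]. The "large enough" gain of that theorem is specified in the proof of [1, Proposition 1] as $k>2+\lambda/4$, or $k>2+(n-1)a^*/2$. The second condition implies the first, because $\lambda\le2(n-1)a^*$ by Gershgorin's theorem. The first implies ours, because $(2+\lambda/4)^2>1+\lambda$.

**Remark 2.** Keep Assumption 1 and $k>\sqrt{1+\lambda}$, and let the weights be any bounded measurable functions $w_{ij}=w_{ji}\ge0$. By Proposition 1, the conclusion of Theorem 2 holds as soon as the pairs with $\int_{t_0}^\infty w_{ij}\,dt=\infty$ form a connected graph. Subject to this condition, switching may be arbitrarily fast, disconnections may be arbitrarily long, and weights may tend to zero.

### C. Discussions on the proof

The function $V_p$ is a variant of the Lyapunov function in [1, Proposition 1], and such functions are standard for damped second-order flows. In particular, Attouch and Maingé [9] proved convergence for an autonomous $\beta$-cocoercive force that has a zero, under the condition $\beta k^2>1$. Our gain condition is theirs with $\beta=1/(1+\lambda)$.

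We depart from [1] in two places. First, [1] drops the term $q^TLq$ from its dissipation inequality and must then recover agreement by a separate argument. We keep this term in (9). Using it to obtain consensus is familiar for linear systems, for example through the generalized Barbalat lemma of [10].

Second, we center the Lyapunov function at a cluster point that is not yet known to be a consensus state. This idea comes from the study of products of paracontractions [11], and its closest continuous-time use that we know of is due to Goebel and Sanfelice [7, Theorem 3.1]. Their theorem requires the distance to every minimizer of the active mode to be nonincreasing, which fails for the positions in (7). Their proof divides the modes into two classes and uses uniform continuity to bound the time needed to cross an annulus.

Here the pointwise comparison (10) takes the place of that argument. It shows that the possible growth of $V_p$ near the cluster point is at most a multiple of $D$, which Step 1 has already shown to be integrable. This also makes unnecessary the $2n$-node system, the Dini derivatives and the node-by-node estimates of [1].

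## V. Conclusions

We have derived the switching-graph set aggregation theorem of [1] from the single inequality (8). For intersecting closed convex targets, bounded measurable symmetric nonnegative weights and $k>\sqrt{1+\lambda}$, controller (6) drives each agent to a point of its own set and its velocity to zero. Agents joined by a weight of infinite integral have the same limit. Under the dwell-time, weight and connectivity assumptions of [1], all agents therefore converge to one point of the intersection.
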